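\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{{\rm e}}
\newcommand{\ee}{{\boldsymbol e}}
\newcommand{\uu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\yy}{{\boldsymbol y}}

\begin{document}

\title{Block Jacobi/Gauss--Seidel preconditioning for non-Hermitian Toeplitz sequences: loss of the eigenvalue cluster, and a sharp determinant threshold}
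\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garoni and Serra-Capizzano proved that block Jacobi and block Gauss--Seidel preconditioners with a fixed number $\nu$ of blocks inherit the symbol of a generalized locally Toeplitz (GLT) sequence. If the preconditioners are invertible and the symbol is invertible a.e., the singular values of the preconditioned matrices therefore cluster at $1$, and one expects the eigenvalues to follow. In this paper, we show that this can fail for the Toeplitz matrices $T_n(f)$ generated by a single analytic function without zeros. For $\nu\ge2$ almost equal blocks and a Baire-generic zero-free symbol $f$ with nonzero winding number (continuous, smooth or analytic), a fraction $1-1/\nu$ of the eigenvalues approaches any prescribed distribution along a subsequence. For such $f$, we determine all subsequential limit distributions for block Gauss--Seidel, and for block Jacobi with two blocks. We also find the threshold at which the cluster can be lost. Suppose that $\sum_k|f_k|\e^{\omega(|k|)}<\infty$, where $\omega$ is concave and increases from $0$ to $\infty$, and that the preconditioners are invertible. Then the eigenvalues cluster at $1$ whenever $|\det T_n(f)|\ge\e^{-o(n\omega(n))}$. For every such $\omega$, the statement becomes false if $o$ is replaced by $O$.
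\end{abstract}

\section{Introduction}

All sequences of matrices $\{A_n\}_n$ considered here consist of square matrices whose size diverges with $n$. The theory of generalized locally Toeplitz (GLT) sequences attaches to many such sequences a function $\kappa$, the symbol, in a way that is compatible with sums, products and inversion; see \cite{bg,book}. The symbol always describes the asymptotic distribution of the singular values. It describes the eigenvalues when the matrices are Hermitian or suitably close to Hermitian \cite{BS}. Since a preconditioned matrix is seldom Hermitian, the passage from singular values to eigenvalues is a delicate step in the GLT analysis of a preconditioner.

Split $A_n$ into $\nu\times\nu$ blocks, with $\nu$ independent of $n$, and consider
\begin{itemize}[nolistsep,leftmargin=*]
\item the block Jacobi preconditioner $P_n^J$, which is the block diagonal part of $A_n$;
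\item the block Gauss--Seidel preconditioner $P_n^{GS}$, which is the block lower triangular part of $A_n$.
\end{itemize}
Let $P_n$ be either of them. Garoni and Serra-Capizzano \cite{GS} proved that $\{P_n\}_n$ is a GLT sequence with the same symbol $\kappa$ as $\{A_n\}_n$. If $P_n$ is invertible and $\kappa$ is invertible a.e., it follows that the singular values of $P_n^{-1}A_n$ cluster at $1$. Their prediction that $P_n$ is efficient \cite[Remark~4.1]{GS} goes through the eigenvalue cluster
\begin{equation}\label{cluster}
\{P_n^{-1}A_n\}_n\sim_\lambda1.
\end{equation}
They note that \eqref{cluster} often holds, and prove it for block Jacobi when $A_n$ is Hermitian positive definite. Positive definite block Toeplitz systems had been studied earlier in \cite{CNW}. Schwarz preconditioners and the corresponding preconditioned sequences are analyzed in \cite{RRS,partII}, and the symbol theorem is extended to multilevel sequences in \cite{GRS}.

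We ask how far \eqref{cluster} can be extended. If arbitrary zero-distributed perturbations are allowed, a counterexample is easy to produce, because each matrix can be designed separately (Example~\ref{e1}). The real question concerns sequences that are completely determined by their symbol, the basic case being $A_n=T_n(f)$. To our knowledge, no Toeplitz counterexample with an a.e.\ nonzero symbol has been given. Our main results are the following.
\begin{itemize}[leftmargin=*]
\item {\em Prescribed distributions} (Theorems~\ref{generic}--\ref{classification}). Take the partition into $\nu\ge2$ almost equal blocks used in \cite[Section~6]{GS}. For a Baire-generic zero-free symbol with nonzero winding number, all matrices and preconditioners are invertible, and a fraction $1-1/\nu$ of the eigenvalues of $P_n^{-1}T_n(f)$ approaches any given distribution along a subsequence. For block Gauss--Seidel, the subsequential limit distributions are exactly the probability measures with mass at least $1/\nu$ at $1$. For two-block Jacobi, they are exactly the probability measures symmetric about $1$. This holds among continuous, smooth or analytic symbols. For winding number zero, by contrast, \eqref{cluster} always holds (Remark~\ref{wind0}).
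\item {\em A sharp threshold} (Theorems~\ref{positive-T} and~\ref{sharp}). Suppose that $\sum_k|f_k|\e^{\omega(|k|)}<\infty$, where $\omega$ is concave and increases from $0$ to $\infty$, and that the preconditioners are invertible. Then $|\det T_n(f)|\ge\e^{-o(n\omega(n))}$ implies \eqref{cluster}, while $|\det T_n(f)|\ge\e^{-O(n\omega(n))}$ does not. The critical exponent is $n\log n$ for finite smoothness and $n^2$ for analytic symbols.
\end{itemize}
The first result also shows that positive definiteness cannot be dropped in \cite[Remark~4.1]{GS}, even for Hermitian block Toeplitz matrices with an analytic, everywhere invertible $2\times2$ symbol (Example~\ref{e2}). The second shows that the counterexamples need super-exponentially small determinants. Our statements concern eigenvalues; we make no claim about the iteration counts of Krylov methods.

Several ideas that we use have a history. Eigenvalue clusters were deduced from singular value clusters, under growth conditions on the norms, in \cite{SBG,TZ}; Section~\ref{sec:pos} is a determinant variant of this approach. The spectral instability of Toeplitz matrices with nonzero winding number is classical \cite{BoSi,RT}. So is the fact that small perturbations of a singular pencil can create arbitrary eigenvalues \cite{DDM,Wilkinson}. The work here consists in moving a fixed proportion of the eigenvalues within the Toeplitz structure, near a given symbol, and at a controlled cost. Building a single function that misbehaves on a sparse set of indices is reminiscent of Wallin's example in Pad\'e approximation \cite{Wallin}. The coordinates of Section~\ref{sec:sharp} are a one-sided variant of Baxter's reflection coefficients \cite{Baxter}.

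Section~\ref{sec:overview} fixes the notation and recalls the results that we quote. In Section~\ref{sec:pos}, we prove \eqref{cluster} under determinant conditions. In Section~\ref{sec:main}, we construct the prescribed distributions, and in Section~\ref{sec:sharp} we show that the determinant conditions are sharp. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} lists the questions that remain open.

\section{Overview of the background material}\label{sec:overview}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\sigma_1(X)\ge\sigma_2(X)\ge\ldots$ for the singular values of $X$, and $\|X\|_{\rm tr}$ for their sum. The canonical basis vectors are $\ee_1,\ee_2,\ldots$\, Eigenvalues and zeros are counted with multiplicity.

\bigskip

\noindent\textbf{Spectral distributions.}
For $X\in\C^{N\times N}$, let $\mu[X]=\frac1N\sum_i\delta_{\lambda_i(X)}$. Measures on $\C$ are said to converge if their integrals against each compactly supported continuous function converge. With this notion, the positive Borel measures of mass at most $1$ form a compact metrizable space, and $\mu_n\to\mu$ implies $\mu(K)\ge\limsup_n\mu_n(K)$ for compact $K$. For a measurable $\psi:[0,1]\to\C$, the relation $\{X_n\}_n\sim_\lambda\psi$ means that $\mu[X_n]$ converges to the image of the Lebesgue measure under $\psi$. Thus $\{X_n\}_n\sim_\lambda1$ if and only if, for each $\epsilon>0$, the proportion of eigenvalues with $|\lambda-1|\ge\epsilon$ tends to $0$. The relation $\sim_\sigma$ is the analogue for singular values, and $\{X_n\}_n$ is zero-distributed if $\{X_n\}_n\sim_\sigma0$.

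\bigskip

\noindent\textbf{Toeplitz sequences.}
We view symbols as functions of $z=\e^{{\rm i}\theta}$ on the unit circle $\T$. They are scalar unless otherwise stated. If $f$ has Fourier series $\sum_kf_kz^k$, then $T_n(f)=[f_{i-j}]_{i,j=1}^n$ and $\|T_n(f)\|\le\|f\|_\infty$. The continuous zero-free functions with winding number $w$ are the functions $z^w\e^g$ with $g$ continuous.

\begin{definition}[\textbf{admissible weight}]
A function $\omega:[0,\infty)\to[0,\infty)$ is admissible if it is concave, nondecreasing and unbounded, with $\omega(0)=0$. We denote by $W_\omega$ the space of functions $f$ such that $\|f\|_\omega=\sum_k|f_k|\e^{\omega(|k|)}<\infty$.
\end{definition}

An admissible $\omega$ is subadditive, so $\|fg\|_\omega\le\|f\|_\omega\|g\|_\omega$. Moreover, $\omega(1)>0$ and $\omega(\delta t)\ge\delta\omega(t)$ for $0\le\delta\le1$.

\bigskip

\noindent\textbf{Block preconditioners.}
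Given a partition of the indices of $A$ into $\nu$ consecutive groups, we denote by $P^J(A)$, $P^{GS}(A)$, $P^U(A)$ the block diagonal, block lower triangular and block upper triangular parts of $A$. The last one is auxiliary, and appears because $P^{GS}(A)^T=P^U(A^T)$. The {\em standard partition} of $n\ge\nu$ has $\nu-1$ groups of size $\lfloor n/\nu\rfloor$, followed by one group with the remaining indices. The diagonal blocks of $T_n(f)$ are again of the form $T_k(f)$. Hence, if all $T_k(f)$ are invertible, so are all the preconditioners.

\bigskip

\noindent\textbf{GLT sequences.}
We write $\{A_n\}_n\sim_{\rm GLT}\kappa$ for a GLT sequence with $s\times s$ symbol $\kappa$. In this case $A_n$ has size $d_ns$, and the group sizes are multiples of $s$. We only need two facts.
\begin{enumerate}[nolistsep,leftmargin=37pt]
\item[\textbf{GLT1.}] If $f\in L^1$, $d_n\to\infty$ and $\{Z_n\}_n$ is zero-distributed, then $\{T_{d_n}(f)+Z_n\}_n\sim_{\rm GLT}f$ \cite{bg}.
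\item[\textbf{GLT2.}] Let $\{A_n\}_n\sim_{\rm GLT}\kappa$ and $P_n=P^\star(A_n)$, where $\star\in\{J,GS\}$ and $\nu$ is fixed. Then $\{A_n-P_n\}_n$ is zero-distributed. If the $P_n$ are invertible and $\kappa$ is invertible a.e., then $\{P_n^{-1}A_n\}_n\sim_{\rm GLT}I_s$ and $\{P_n^{-1}A_n\}_n\sim_\sigma1$ \cite[Theorems~4.1--4.2 and Remark~4.1]{GS}.
\end{enumerate}

\section{Eigenvalue clustering under determinant conditions}\label{sec:pos}

This section contains the positive results. Here $\nu$ is fixed, the partitions are arbitrary, and $\star\in\{J,GS\}$. Everything follows from one counting inequality.

\begin{lemma}\label{count}
Let $A,P\in\C^{N\times N}$ with $P$ invertible, and let $0<\epsilon\le1\le R$. If $k$ eigenvalues of $P^{-1}A$ satisfy $|\lambda-1|\ge\epsilon$, then
\[ (R\epsilon)^k\max(|\det A|,|\det P|)\le2^N\prod_{i=1}^N\bigl(1+\sigma_i(P)\bigr)\prod_{i=1}^N\bigl(1+R\,\sigma_i(A-P)\bigr). \]
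\end{lemma}
\begin{proof}
Set $Z=A-P$ and $x_i=|\lambda_i-1|$, where the $\lambda_i$ are the eigenvalues of $P^{-1}A$. Since $\det(P+tZ)=\det P\prod_i(1+t(\lambda_i-1))$, Jensen's formula gives
\[ \max_{|t|=R}|\det(P+tZ)|\ge|\det P|\prod_i\max(1,Rx_i)\ge2^{-N}(R\epsilon)^k|\det P|\prod_i(1+x_i). \]
We have used that $\max(1,Rx)\ge(1+x)/2$ for $x\ge0$ and $Rx\ge R\epsilon(1+x)/2$ for $x\ge\epsilon$. The number $|\det P|\prod_i(1+x_i)$ is at least $\max(|\det A|,|\det P|)$. On the other hand, $P+tZ=[\,P\ \ I\,]\left[\begin{smallmatrix}I\\tZ\end{smallmatrix}\right]$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality yield $|\det(P+tZ)|^2\le\det(I+PP^*)\det(I+R^2Z^*Z)$ for $|t|=R$, and the lemma follows.
\end{proof}

\begin{theorem}\label{positive-GLT}
Let $\{A_n\}_n$ be a GLT sequence, with $A_n$ of size $N_n$ and $\|A_n\|_{\rm tr}=O(N_n)$. Suppose that $P_n=P^\star(A_n)$ is invertible and that $\max(|\det A_n|,|\det P_n|)\ge\e^{-O(N_n)}$. Then $\{P_n^{-1}A_n\}_n\sim_\lambda1$.
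\end{theorem}
\begin{proof}
Let $Z_n=A_n-P_n$. The trace norms of $P_n$ and $Z_n$ are at most $\nu^2\|A_n\|_{\rm tr}=O(N_n)$. Fix $0<\epsilon\le1$ and $R>1/\epsilon$. For each $T>0$, the singular values $\sigma_i(Z_n)\le T$ contribute $o(N_n)$ to $\sum_i\log(1+R\sigma_i(Z_n))$, by \textbf{GLT2}. The others contribute at most $T^{-1}\log(1+RT)\|Z_n\|_{\rm tr}$. As $T$ is arbitrary, the sum is $o(N_n)$. By Lemma~\ref{count}, the number $k_n$ of eigenvalues with $|\lambda-1|\ge\epsilon$ satisfies $\limsup_nk_n/N_n\le C/\log(R\epsilon)$, where $C$ does not depend on $R$. Now let $R\to\infty$.
\end{proof}

\begin{remark}\label{wind0}
If $f$ is continuous and zero-free with winding number $0$, then $T_n(f)$ is invertible for large $n$ and $\|T_n(f)^{-1}\|=O(1)$; this is the Gohberg--Feldman theorem \cite[Chapter~2]{BoSi}. By Theorem~\ref{positive-GLT}, \eqref{cluster} holds for $A_n=T_n(f)$ and the standard partition.
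\end{remark}

For Toeplitz sequences, the smoothness of the symbol compensates for smaller determinants.

\begin{lemma}\label{count-T}
Let $f$ be continuous, let $T_n(f)$ and $P_n=P^\star(T_n(f))$ be invertible, and let $0<\epsilon\le1<R$. Suppose that $\|f-g\|_\infty\le1/R$ for a trigonometric polynomial $g$ of degree at most $j$. Then the number $k$ of eigenvalues of $P_n^{-1}T_n(f)$ with $|\lambda-1|\ge\epsilon$ satisfies
\[ k\le2\nu j+\frac{Cn-\log|\det T_n(f)|}{\log R}, \]
where $C$ depends only on $\nu$, $\epsilon$ and $\|f\|_\infty$.
\end{lemma}
\begin{proof}
Put $Z(f)=T_n(f)-P^\star(T_n(f))$. Each block of $T_n(f)$ has norm at most $\|f\|_\infty$, so $\|P_n\|$ and $\|Z(f)\|$ are at most $\nu\|f\|_\infty$. Likewise, $\|Z(f)-Z(g)\|\le\nu/R$. The matrix $Z(g)$ has at most $2j$ nonzero rows around each of the $\nu-1$ cuts. Hence $\sigma_i(Z(f))\le\nu/R$ for $i>2\nu j$, and
\[ \prod_i\bigl(1+R\sigma_i(Z(f))\bigr)\le R^{2\nu j}(1+\nu\|f\|_\infty)^n(1+\nu)^n. \]
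Insert this in Lemma~\ref{count} and use $\epsilon^k\ge\epsilon^n$.
\end{proof}

\begin{theorem}\label{positive-T}
Let $\omega$ be admissible and let $f\in W_\omega$. If $P_n=P^\star(T_n(f))$ is invertible and $|\det T_n(f)|\ge\e^{-o(n\omega(n))}$, then $\{P_n^{-1}T_n(f)\}_n\sim_\lambda1$.
\end{theorem}
\begin{proof}
Fix $0<\delta<1$. The Fourier partial sum of order $j=\lceil\delta n\rceil$ differs from $f$ by at most $\|f\|_\omega\e^{-\delta\omega(n)}$. Lemma~\ref{count-T} with $R=\e^{\delta\omega(n)}/\|f\|_\omega$ gives $k/n\le2\nu\delta+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\begin{corollary}\label{shifts}
Let $f\in C^\infty(\T)$. For all $c\in\C$ outside a set of Hausdorff dimension zero, every $A_n=T_n(f-c)$ is invertible and \eqref{cluster} holds for both preconditioners.
\end{corollary}
\begin{proof}
For $K\in\mathbb N$, let $E_K$ be the set of points that lie within $n^{-K}$ of an eigenvalue of $T_n(f)$ for infinitely many $n$. Since $\sum_nn^{1-Kd}<\infty$ for $d>2/K$, the dimension of $E_K$ is at most $2/K$. Discard $\bigcap_KE_K$ and the eigenvalues of all the $T_n(f)$. For each remaining $c$, there is $K$ such that $|\det T_n(f-c)|\ge n^{-Kn}$ for large $n$. As $f$ is smooth, Lemma~\ref{count-T} applies for large $n$ with $j=\lceil\delta n\rceil$ and $R=n^{K/\delta}$. It gives $k/n\le(2\nu+1)\delta+o(1)$ for every $\delta>0$.
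\end{proof}

\section{Prescribed spectral distributions for preconditioned Toeplitz sequences}\label{sec:main}

In this section, we prove Theorems~\ref{generic}--\ref{classification}. From now on, $\nu\ge2$ and the partition is the standard one. The constructions take place at the sizes
\begin{equation}\label{ND}
N=\nu m+1,\quad m\ge3,\qquad\mbox{and we set}\quad D=(\nu-1)(m-1).
\end{equation}
The group sizes are then $(m,\ldots,m,m+1)$. Fix $\star\in\{J,GS,U\}$. For $A\in\C^{N\times N}$, let
\[ \chi_A(\lambda)=\det(A-\lambda P^\star(A)). \]
If $P^\star(A)$ is invertible, the zeros of $\chi_A$ are the eigenvalues of $P^\star(A)^{-1}A$. The plan is to approximate the symbol by one for which $\chi_A$ vanishes identically, and to show that the first-order perturbations of $\chi_A$ fill a space of dimension at least $D$.

\begin{definition}[\textbf{terminal vectors and the bordering map}]
A vector in $\C^N$ is terminal if it has the form $\xx=(0,\ldots,0,q_m,\ldots,q_1,1)^T$. Let $\Pi$ be the coordinate projection onto the last group if $\star\in\{J,GS\}$, and let $\Pi=I$ if $\star=U$. Let $M_A(\lambda)$ consist of the first $N-1$ columns of $A-\lambda P^\star(A)$. The bordering map of $A$ is the linear map $L_A$ that sends $\uu\in\C^N$ to the polynomial
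\[ (L_A\uu)(\lambda)=\det\bigl[\,M_A(\lambda)\ \big|\ (I-\lambda\Pi)\uu\,\bigr]. \]
\end{definition}

\begin{lemma}\label{border}
For every $A\in\C^{N\times N}$ and every terminal vector $\xx$, we have $\chi_A=L_A(A\xx)$.
\end{lemma}
\begin{proof}
Since $\xx$ is supported in the last group, $P^\star(A)\xx=\Pi A\xx$. Since $x_N=1$, the determinant of $A-\lambda P^\star(A)$ does not change if the last column is replaced by $(A-\lambda P^\star(A))\xx=(I-\lambda\Pi)A\xx$.
\end{proof}

We compute the bordering map for two sparse Toeplitz matrices $[f_{i-j}]_{i,j=1}^N$, whose unlisted coefficients are zero:
\begin{align}
A^{[c]}:&\qquad f_{1-jm}=c^j\quad(0\le j\le\nu),\qquad f_{(\nu-1)m+2}=c,\label{modelc}\\
B:&\qquad f_{1-jm}=1\quad\ (0\le j\le\nu),\qquad f_{m+2}=f_{m+3}=1.\label{modelB}
\end{align}

\begin{lemma}\label{rank}
If $\star\in\{J,GS\}$, the restriction of $L_{A^{[1]}}$ to the span of $\ee_1,\ldots,\ee_{(\nu-1)m}$ has rank at least $D$. If $\star=U$, the map $L_B$ has rank at least $D$.
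\end{lemma}
\begin{proof}
Let $A$ be the matrix under consideration and put $t=1-\lambda$. The matrix $A-\lambda P^\star(A)$ is obtained from $A$ by multiplying by $t$ the blocks retained in $P^\star(A)$. We solve $\yy^TM_A(\lambda)=0$ over the field $\C(\lambda)$, and we shall find that the solution is unique up to a factor. Then $M_A$ has rank $N-1$, and expansion along the last column gives
\[ L_A\uu=\gamma(\lambda)\,\yy^T(I-\lambda\Pi)\uu \]
for a nonzero rational function $\gamma$. So it suffices to show that $y_1,\ldots,y_{(\nu-1)m}$ (for $J,GS$) or $y_1,\ldots,y_N$ (for $U$) span a space of dimension at least $D$ over $\C$.

For $1\le p\le N$, let $S_p=y_p+y_{p-m}+y_{p-2m}+\ldots$, and put $y_p=S_p=0$ for all other $p$. Call $p$ {\em special} if $p\equiv1\pmod m$ and {\em ordinary} otherwise. For $2\le p\le N$, the coefficients $f_{1-jm}$ place ones in the rows $p,p-m,p-2m,\ldots$ of column $p-1$.
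\begin{itemize}[nolistsep,leftmargin=*]
\item If $p$ is ordinary, the first of these entries is in a diagonal block and the others are in upper blocks.
\item If $p<N$ is special, the first is in a lower block, the second in a diagonal block, and the others in upper blocks.
\item If $p=N$, the first two are in a diagonal block and the others in upper blocks.
\end{itemize}
The remaining coefficients in \eqref{modelc}--\eqref{modelB} only occur in lower blocks.

\medskip

\noindent{\em Case 1: $\star\in\{J,GS\}$.} Let $\beta=1$ for $J$ and $\beta=t$ for $GS$. Put $\beta_k=\beta$ for $k<\nu$ and $\beta_\nu=t$. The equations are
\begin{alignat}{2}
\beta_k\,y_{km+1}+t\,y_{(k-1)m+1}+S_{(k-2)m+1}&=0,&\qquad&1\le k\le\nu,\label{q1}\\
t\,y_p+S_{p-m}&=0,&&p>m\mbox{ ordinary},\label{q2}\\
t\,y_i+\beta\,y_{(\nu-1)m+i+1}&=0,&&2\le i\le m.\label{q3}
\end{alignat}
Equations \eqref{q1} determine the special components from $y_1$. Take $y_1=1$ and set $\zeta=1-1/t$. We claim that $y_N\ne0$. For $GS$, \eqref{q1} reads $S_{km+1}=\zeta S_{(k-2)m+1}$, so $y_N=\pm\zeta^{\lfloor\nu/2\rfloor}$. For $J$, $y_{km+1}$ is a polynomial in $t$ of exact degree $k$ when $k<\nu$, so $y_N=-y_{(\nu-1)m+1}-S_{(\nu-2)m+1}/t$ grows like $t^{\nu-1}$. This proves the claim.

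Equations \eqref{q2} read $S_p=\zeta S_{p-m}$, that is,
\[ y_{km+i}=(\zeta-1)\zeta^{k-1}y_i,\qquad1\le k\le\nu-1,\quad2\le i\le m. \]
Equations \eqref{q3} then become $y_m=-(\beta/t)y_N$ and
\[ y_i=Q(\zeta)\,y_{i+1}\quad(2\le i<m),\qquad Q(\zeta)=-(\beta/t)(\zeta-1)\zeta^{\nu-2}. \]
Thus $y_1$ determines $\yy$, and $y_m\ne0$. Since $\beta/t$ equals $1-\zeta$ or $1$, $Q$ is a polynomial of degree $\nu$ or $\nu-1$. For $2\le i\le m$ and $0\le k\le\nu-2$, the quotient $y_{km+i}/y_m$ is a polynomial in $\zeta$ of degree $(m-i)\deg Q+k$. These $D$ degrees are distinct, so the corresponding components are linearly independent.

\medskip

\noindent{\em Case 2: $\star=U$.} The equations are
\begin{alignat*}{2}
tS_p+y_{p+m+1}+y_{p+m+2}&=0,&\qquad&p\mbox{ ordinary or }p=N,\\
y_p+tS_{p-m}+y_{p+m+1}+y_{p+m+2}&=0,&&p\mbox{ special},\ 1<p<N.
\end{alignat*}
Let $p_0=N-m$. The equations with $p>p_0$ say that $S_p=0$ for $p>p_0$. Consequently $y_{p+m}=S_{p+m}-S_p$ for all $p\ge1$, and the other equations become, for $1\le p<p_0$,
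\begin{alignat}{2}
tS_p&=S_{p+1}+S_{p+2}-S_{p+m+1}-S_{p+m+2},&\qquad&p\mbox{ ordinary},\label{u1}\\
(1-t)S_p&=S_{p+m}-S_{p+m+1}-S_{p+m+2}+S_{p+2m+1}+S_{p+2m+2},&&p\mbox{ special}.\label{u2}
\end{alignat}
This is a downward recursion, so $S_{p_0}$ determines $\yy$. Take $S_{p_0}=1$, and let $p_1>\ldots>p_D$ be the ordinary indices below $p_0$. Let $o(p)$ be the order of the pole of $S_p$ at $t=0$, with $o(p)=0$ if there is no pole. We prove by downward induction that
\[ o(p_j)=j,\qquad o(p)<j\ \mbox{ for }p>p_j,\qquad o(p)<o(p+1)\ \mbox{ for special }p<p_0. \]
First, $p_1=p_0-1$ and $S_{p_1}=1/t$. If $p<p_0$ is special, then $p+1$ is ordinary and all indices on the right of \eqref{u2} exceed $p+1$; hence $o(p)<o(p+1)$. If $p=p_j$ with $j\ge2$, then either $p_{j-1}=p+1$, or $p+1$ is special and $p_{j-1}=p+2$. In both cases, exactly one term on the right of \eqref{u1} has a pole of order $j-1$, and the others have smaller order. Hence $o(p_j)=j$, which completes the induction. The functions $S_{p_1},\ldots,S_{p_D}$ are therefore linearly independent, and they lie in the span of the components of $\yy$.
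\end{proof}

The next lemma transfers this computation to a neighborhood of a given symbol.

\begin{lemma}\label{placement}
Let $\star\in\{J,GS,U\}$ and $F=z^w\e^{g_0}$, where $w\ne0$ is an integer and $g_0$ is a Laurent polynomial. Let $K=\{1/\rho\le|z|\le\rho\}$ with $\rho>1$, and let $\epsilon>0$. The following holds for all sufficiently large $m$. For any $\xi_1,\ldots,\xi_{D-1}\in\C$ and $r>0$, there is a function $f$, holomorphic near $K$, such that $\sup_K|f-F|<\epsilon$ and $\chi_{T_N(f)}$ is a nonzero polynomial having $D-1$ zeros $\lambda_i$ with $|\lambda_i-\xi_i|<r$.
\end{lemma}
\begin{proof}
Replacing $z$ with $1/z$ transposes the Toeplitz matrices, changes the sign of $w$, and exchanges the roles of $GS$ and $U$. We may therefore assume $w\ge1$.

\medskip

\noindent{\em Step 1: a singular pencil.} Write $g_0=g_++g_-$, where $g_-$ collects the negative powers. Let $q^0$ be a Taylor polynomial of $\e^{-g_-}$ in the variable $1/z$, and let $h^0$ be $z^w$ times a Taylor polynomial of $\e^{g_+}$. If the orders are large enough, $q^0$ has no zeros in $|z|\ge1/\rho$ and $\sup_K|h^0/q^0-F|<\epsilon/2$. Take any $m\ge3$ that exceeds the degrees of $q^0$ and $h^0$.

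To a parameter vector $(q_1,\ldots,q_m;f_1,\ldots,f_{N-1})\in\C^{m+N-1}$, associate the sequence defined by $f_k=0$ for $k\ge N$ and
\begin{equation}\label{rec}
f_k=-\sum_{l=1}^mq_lf_{k+l},\qquad k=0,-1,-2,\ldots
\end{equation}
The entries of $A=[f_{i-j}]_{i,j=1}^N$ are polynomials in the parameters. By \eqref{rec}, $A$ annihilates the terminal vector $\xx=(0,\ldots,0,q_m,\ldots,q_1,1)^T$. Set $q=1+\sum_lq_lz^{-l}$. Again by \eqref{rec}, the formal product $h=q\sum_kf_kz^k$ is a polynomial in $z$ of degree less than $N$ without constant term, and it depends continuously on the parameters. If $q$ has no zeros in $|z|\ge1/\rho$, then $\sum_kf_kz^k$ is the Laurent series of $h/q$ on $K$, and $A=T_N(h/q)$. As $w\ge1$, the function $h^0/q^0$ arises in this way.

\medskip

\noindent{\em Step 2: large rank.} The matrices $A^{[1]}$ and $B$ also belong to the family \eqref{rec}, with $q=1-z^{-m}$. By Lemma~\ref{rank}, some $D\times D$ minor of $L_A$, taken in the monomial basis, is a nonzero polynomial in the parameters. It is therefore nonzero at points arbitrarily close to the parameters of $h^0/q^0$. We obtain $\hat f=h/q$, holomorphic near $K$, such that $\sup_K|\hat f-F|<\epsilon$ and $A=T_N(\hat f)$ satisfies $A\xx=0$ and ${\rm rank}\,L_A\ge D$.

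\medskip

\noindent{\em Step 3: placing the zeros.} Divisibility by $\prod_{i=1}^{D-1}(\lambda-\xi_i)$ amounts to $D-1$ linear conditions. Hence there is $\uu$ such that $L_A\uu$ is a nonzero multiple of this product. Choose $v=\sum_{k=1-N}^0v_kz^k$ with $T_N(v)\xx=\uu$; this is a triangular system with unit diagonal for the $v_k$. Let $A_s=T_N(\hat f+sv)$. By Lemma~\ref{border},
\[ s^{-1}\chi_{A_s}=L_{A_s}\uu\longrightarrow L_A\uu\qquad\mbox{as }s\to0. \]
By Hurwitz's theorem, $f=\hat f+sv$ has the required properties for small $s\ne0$.
\end{proof}

If all $T_n(f)$ are invertible, let $\mathcal L_\nu^\star(f)$ be the set of subsequential limits, as $n\to\infty$, of the measures $\mu[P^\star(T_n(f))^{-1}T_n(f)]$. This set is compact. Recall that a subset of a complete metric space is residual if it contains a countable intersection of dense open sets; such a subset is dense.

\begin{theorem}\label{generic}
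Let $X$ be either $C^r(\T)$ with $r\in\{0,1,\ldots,\infty\}$, or the space of holomorphic functions on $\{1/R<|z|<R\}$ with $1<R\le\infty$, with its usual topology. Let $w\ne0$ be an integer. For all $g$ in a residual subset of $X$, the symbol $f=z^w\e^g$ has the following properties.
\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[{\rm(i)}] $T_n(f)$ is invertible for every $n$.
\item[{\rm(ii)}] For every $\nu\ge2$, every $\star\in\{J,GS\}$ and every probability measure $\mu$ on $\C$, the set $\mathcal L_\nu^\star(f)$, formed with the standard partition, contains a measure $\tilde\mu\ge(1-1/\nu)\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the following countable family of conditions on $f$.
\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[(a)] For given $n$: $\det T_n(f)\ne0$.
\item[(b)] For given $\nu$, $\star$, $j\ge3$ and a nonempty finite set $\Xi\subset\mathbb Q+{\rm i}\mathbb Q$: there is $m\ge j$ such that $\chi_{T_N(f)}$ is nonzero and has at least $\lfloor(D-1)/|\Xi|\rfloor$ zeros in each disc $|\lambda-\xi|<1/j$, $\xi\in\Xi$.
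\end{enumerate}
Each condition is stable under uniformly small perturbations of $f$ on $\T$, by Hurwitz's theorem in case (b). So it defines an open set of functions $g\in X$.

We check that this set is dense. Every nonempty open subset of $X$ contains a Laurent polynomial $g_0$. It also contains all Laurent polynomials that are close enough to $g_0$ on a suitable annulus $K=\{1/\rho\le|z|\le\rho\}$. There are functions $f$, holomorphic near $K$ and arbitrarily close to $F=z^w\e^{g_0}$ on $K$, which satisfy the condition: add a small constant to $F$ for (a), and use Lemma~\ref{placement} for (b). Such an $f$ equals $z^w\e^g$, where $g=g_0+\log(f/F)$ is holomorphic near $K$ and close to $g_0$ on $K$. A long enough partial sum of the Laurent series of $g$ still satisfies the condition, and it lies in the given open set.

Hence all the conditions hold on a residual set. Take $g$ in this set; then (i) is clear. Given $\nu$, $\star$ and $\Xi$, use (b) for $j\to\infty$ and pass to a convergent subsequence of the spectral measures. Since $D/N\to1-1/\nu$, the limit has mass at least $(1-1/\nu)/|\Xi|$ in every closed disc centered at a point of $\Xi$, and hence at that point. This proves (ii) when $\mu$ is the uniform measure on $\Xi$. These measures are dense among the probability measures, and (ii) follows from the compactness of $\mathcal L_\nu^\star(f)$.
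\end{proof}

\begin{theorem}\label{classification}
Let $f$ satisfy {\rm(i)--(ii)} of Theorem~{\rm\ref{generic}}, and let $\eta$ be a probability measure on $\C$.
\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[{\rm(a)}] For every $\nu\ge2$, we have $\eta\in\mathcal L_\nu^{GS}(f)$ if and only if $\eta(\{1\})\ge1/\nu$.
\item[{\rm(b)}] We have $\eta\in\mathcal L_2^J(f)$ if and only if $\eta$ is invariant under $\lambda\mapsto2-\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For any $A$ of size $n$, the first $\lfloor n/\nu\rfloor$ columns of $A-P^{GS}(A)$ vanish. So every element of $\mathcal L_\nu^{GS}(f)$ has mass at least $1/\nu$ at $1$. If $\mu(\{1\})=0$, the measure $\tilde\mu$ in Theorem~\ref{generic} therefore dominates $\frac1\nu\delta_1+(1-\frac1\nu)\mu$. The two measures coincide, because $\tilde\mu$ has mass at most $1$. Every probability measure is a limit of probability measures without an atom at $1$, and $\mathcal L_\nu^{GS}(f)$ is closed. This proves (a).

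(b) With two blocks, conjugation by $I\oplus(-I)$ changes the sign of $P^J(A)^{-1}A-I$. So every element of $\mathcal L_2^J(f)$ is invariant. Let $\mu$ be concentrated in ${\rm Re}\,\lambda>1$, and let $\mu'$ be its image under $\lambda\mapsto2-\lambda$. Then $\tilde\mu$ dominates, and hence equals, $(\mu+\mu')/2$. Every invariant $\eta$ has this form with $\mu$ concentrated in ${\rm Re}\,\lambda\ge1$. Translate $\mu$ by $1/j$ and let $j\to\infty$.
\end{proof}

\begin{remark}
In the language of \cite{GS}, let $f$ be as above, and let $\psi:[0,1]\to\C$ be any measurable function that equals $1$ on a set of measure $1/\nu$. By \textbf{GLT1}--\textbf{GLT2} and Theorem~\ref{classification}, there is a Toeplitz sequence $A_n=T_{d_n}(f)$ such that
\[ \{(P_n^{GS})^{-1}A_n\}_n\sim_{\rm GLT}1,\qquad\{(P_n^{GS})^{-1}A_n\}_n\sim_\sigma1,\qquad\{(P_n^{GS})^{-1}A_n\}_n\sim_\lambda\psi. \]
The same $f$ serves for all $\psi$ and all $\nu$. Note also that category and measure disagree here. Among smooth zero-free symbols with nonzero winding number, the failure of \eqref{cluster} is generic; yet, by Corollary~\ref{shifts}, it is removed by adding almost any constant to the symbol.
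\end{remark}

\section{Sharpness of the determinant threshold}\label{sec:sharp}

We now make the construction quantitative, in order to show that Theorem~\ref{positive-T} is optimal for every admissible weight.

\begin{theorem}\label{sharp}
Let $\omega$ be admissible, let $\nu\ge2$ and $0<\delta<1-1/\nu$, and let $\Delta\subset\C$ be an open disc. There exist $f\in W_\omega$ with $\|f-z\|_\infty\le1/4$ and a constant $C$ such that
\[ |\det T_n(f)|\ge\e^{-Cn\omega(n)}\qquad\mbox{for all }n\ge1, \]
and the following holds for the standard partition. For each $\star\in\{J,GS\}$, there are infinitely many $n$ such that $P^\star(T_n(f))^{-1}T_n(f)$ has at least $(1-1/\nu-\delta)n$ eigenvalues in $\Delta$.
\end{theorem}

If $1$ is not in the closure of $\Delta$, then \eqref{cluster} fails for both preconditioners. The proof has to control the determinants at every size, so we use them as coordinates. Write $f=z\varphi$ with $\varphi_0=1$. Then
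\begin{equation}\label{schur}
T_n(f)=\begin{bmatrix}\boldsymbol r_n^T&\varphi_{-n}\\T_{n-1}(\varphi)&\boldsymbol s_n\end{bmatrix},\qquad\boldsymbol r_n=[\varphi_{-j}]_{j=1}^{n-1},\qquad\boldsymbol s_n=[\varphi_{j-n}]_{j=1}^{n-1}.
\end{equation}
For a pair of complex sequences $\alpha=(a_n,b_n)_{n\ge1}$, set $\|\alpha\|_1=\sum_n(|a_n|+|b_n|)$ and $\|\alpha\|_\omega=\sum_n(|a_n|+|b_n|)\e^{\omega(n)}$. Define $f^\alpha=z\varphi$ recursively by
\begin{equation}\label{coords}
\varphi_0=1,\qquad\varphi_n=b_n,\qquad\varphi_{-n}=a_n+\boldsymbol r_n^TT_{n-1}(\varphi)^{-1}\boldsymbol s_n\qquad(n\ge1),
\end{equation}
where $\varphi_{-1}=a_1$. Thus $a_n$ is the Schur complement of the block $T_{n-1}(\varphi)$ in \eqref{schur}.

\begin{lemma}\label{coordinates}
Suppose that $\|\alpha\|_1<1/8$.
\begin{enumerate}[nolistsep,leftmargin=24pt]
\item[{\rm(i)}] The recursion is well defined and $\sum_{k\ne0}|\varphi_k|\le1/4$. If $\|\alpha\|_\omega<1/8$, then $f^\alpha\in W_\omega$. The matrix $T_n(f^\alpha)$ is a holomorphic function of the coordinates of index at most $n$, and does not depend on the others.
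\item[{\rm(ii)}] $|\det T_n(f^\alpha)|\ge(3/4)^{n-1}|a_n|$ for every $n$.
\item[{\rm(iii)}] If $N=\nu m+1$ and $a_n=0$ for $m<n\le N$, then $T_N(f^\alpha)$ annihilates a terminal vector.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $|\cdot|_*$ denote either the $\ell^1$ norm of the Fourier coefficients or its weighted version, and let $|\alpha|_*<1/8$ be the corresponding norm of $\alpha$. Suppose that $\varphi_k$ has been defined for $k>-n$ and that $\psi=\sum_{k>-n,\,k\ne0}|\varphi_k|z^k$ satisfies $|\psi|_*\le1/4$. This is true for $n=1$. Then $\|I-T_{k-1}(\varphi)\|\le1/4$ for $k\le n$. Expand the inverse in a Neumann series. The term $\boldsymbol r_k^T(I-T_{k-1}(\varphi))^p\boldsymbol s_k$ is a signed sum of products
\[ \varphi_{-j_0}\varphi_{j_0-j_1}\cdots\varphi_{j_{p-1}-j_p}\varphi_{j_p-k}, \]
whose indices are nonzero, exceed $-n$, and add up to $-k$. Hence $|\varphi_{-k}|\le|a_k|+\sum_{p\ge2}(\psi^p)_{-k}$ for $1\le k\le n$. The norm is submultiplicative, so after adding the term with index $-n$, the norm of $\psi$ is at most $\frac18+\sum_{p\ge2}4^{-p}<\frac14$. This closes the induction. The last assertion of (i) is clear from \eqref{coords}.

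(ii) By \eqref{schur}, $\det T_n(f^\alpha)=\pm a_n\det T_{n-1}(\varphi)$, and $\|I-T_{n-1}(\varphi)\|\le1/4$.

(iii) By \eqref{schur}, there is a unique $\xx^{(n)}\in\C^n$ with last entry $1$ that is annihilated by rows $2,\ldots,n$ of $T_n(f^\alpha)$. It satisfies $T_n(f^\alpha)\xx^{(n)}=a_n\ee_1$. If $a_n=0$, then $\xx^{(n+1)}$ is $\xx^{(n)}$ preceded by a zero, since $T_n(f^\alpha)$ is a trailing principal submatrix of $T_{n+1}(f^\alpha)$. So $\xx^{(N)}$ is $\xx^{(m+1)}$ preceded by zeros, and $T_N(f^\alpha)\xx^{(N)}=0$.
\end{proof}

The next lemma is the quantitative counterpart of Lemma~\ref{placement}. The density argument of Step~2 is replaced by the three circles theorem.

\begin{lemma}\label{step}
Let $\omega,\nu,\delta,\Delta$ be as in Theorem~{\rm\ref{sharp}}. There are constants $C_0$ and $m_0$, depending only on these data, with the following property. Let $\star\in\{J,GS\}$, $m\ge m_0$ and $N=\nu m+1$. If $\|\alpha\|_\omega\le1/100$ and $a_n=0$ for $n\ge m$, then there is $\alpha'=(a_n',b_n')_{n\ge1}$ such that
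\begin{enumerate}[nolistsep,leftmargin=24pt]
\item[{\rm(i)}] $\|\alpha'-\alpha\|_\omega\le\e^{-\omega(N)}$;
\item[{\rm(ii)}] $|a_n'|\ge(1-\e^{-\omega(N)})|a_n|$ for $n<m$, \ $|a_n'|\ge\e^{-C_0N\omega(N)}$ for $m\le n\le N$, \ and $a_n'=0$ for $n>N$;
\item[{\rm(iii)}] $\chi_{T_N(f^{\alpha'})}$ is nonzero and has at least $(1-1/\nu-\delta)N$ zeros in $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ below depend only on $\omega,\nu,\delta,\Delta$, and $m$ is large in terms of the same data. In particular, $\omega(N)\ge5$. We abbreviate $\chi_{T_N(f^\gamma)}$ to $\chi^\gamma$. Polynomials carry the Euclidean norm of their coefficients, which is at most their maximum modulus on $|\lambda|=1$.

\medskip

\noindent{\em Step 1: the differential.} By Lemma~\ref{coordinates}(i) and Hadamard's inequality, $\|\chi^\gamma\|\le3^N$ whenever $\|\gamma\|_1<1/8$. For $\vv=(v_n)_{n=m+1}^N$, let $\gamma+\vv$ be obtained from $\gamma$ by adding $v_n$ to the coordinate $a_n$. Call $\gamma$ {\em degenerate} if $\|\gamma\|_1\le1/16$ and its coordinates $a_n$ vanish for $n>m$. In this case $\chi^\gamma=0$, by Lemmas~\ref{coordinates}(iii) and~\ref{border}. Let $\Gamma_\gamma$ be the differential of $\vv\mapsto\chi^{\gamma+\vv}$ at $\vv=0$. Cauchy's estimates on the ball $\|\vv\|<1/(16\sqrt N)$ give
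\begin{equation}\label{taylor}
\|\Gamma_\gamma\|\le4^N,\qquad\|\chi^{\gamma+\vv}-\Gamma_\gamma\vv\|\le4^N\|\vv\|^2\quad\mbox{for }\|\vv\|\le1/N.
\end{equation}
For a matrix $Y$, set $\Sigma(Y)=\sigma_1(Y)\cdots\sigma_D(Y)$. This is the norm of the $D$th compound of $Y$, that is, of the matrix of its $D\times D$ minors.

\medskip

\noindent{\em Step 2: a lower bound at one point.} Let $L^{[c]}$ be the restriction of $L_{A^{[c]}}$ to the span of $\ee_1,\ldots,\ee_{N-m}$. Its $D\times D$ minors are polynomials in $c$ with integer coefficients and degree at most $\nu N^2$. By Lemma~\ref{rank}, one of them is nonzero, so it has a coefficient of modulus at least $1$. By Cauchy's estimate, we can fix $c$ with
\[ |c|=1/200,\qquad\Sigma(L^{[c]})\ge200^{-\nu N^2}. \]
Let $\alpha^*$ have $a_m=b_{(\nu-1)m+1}=c$ and all other coordinates zero. We claim that
\[ f^{\alpha^*}=\frac z{1-cz^{-m}}+cz^{(\nu-1)m+2}. \]
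Indeed, for the function on the right, the blocks $T_{n-1}(\varphi)$ are invertible, and the Schur complement in \eqref{schur} is $0$ for $n<m$ and $c$ for $n=m$. It is $0$ for $n>m$, because the $n$th Toeplitz matrix annihilates $\ee_n-c\,\ee_{n-m}$. This proves the claim, and so $T_N(f^{\alpha^*})=A^{[c]}$.

Let $\xx=\ee_N-c\,\ee_{N-m}$. The entry of index $N+1-n$ of $T_N(f^{\alpha^*+\vv})\xx$ is $\varphi_{-n}-c\varphi_{m-n}$. For $n\le m$, it does not depend on $\vv$ and vanishes. For $m<n\le N$, it is $v_n$ plus a function of $v_{m+1},\ldots,v_{n-1}$. Hence, up to reversing the order of the rows, the differential $V$ of $\vv\mapsto T_N(f^{\alpha^*+\vv})\xx$ at $0$ is a triangular matrix of size $N-m$ with unit diagonal. By Cauchy's estimate its entries are at most $8$ in modulus, so $\|V^{-1}\|\le N9^N$. Differentiating the identity of Lemma~\ref{border} and using $A^{[c]}\xx=0$, we find $\Gamma_{\alpha^*}=L^{[c]}V$. Therefore
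\begin{equation}\label{onepoint}
\Sigma(\Gamma_{\alpha^*})\ge\Sigma(L^{[c]})\,\|V^{-1}\|^{-D}\ge\e^{-CN^2}.
\end{equation}

\medskip

\noindent{\em Step 3: a lower bound near $\alpha$.} Set $\alpha_\tau=(1-\tau)\alpha+\tau\alpha^*$. For $|\tau|\le2$, we have $\|\alpha_\tau\|_1\le1/20$ and $\alpha_\tau$ is degenerate. The $D$th compound of $\Gamma_{\alpha_\tau}$ is holomorphic in $\tau$, so the three circles theorem applies to $M(\rho)=\max_{|\tau|=\rho}\Sigma(\Gamma_{\alpha_\tau})$. With $\rho=\e^{-2\omega(N)}$, it gives
\[ M(1)\le M(\rho)^\vartheta M(2)^{1-\vartheta},\qquad\vartheta=\frac{\log2}{\log2+2\omega(N)}. \]
Now $M(1)\ge\e^{-CN^2}$ by \eqref{onepoint}, and $M(2)\le4^{N^2}$ by \eqref{taylor}. We can thus fix $\tau$ with $|\tau|=\e^{-2\omega(N)}$ such that $\Gamma=\Gamma_{\alpha_\tau}$ satisfies $\Sigma(\Gamma)\ge\e^{-CN^2\omega(N)}$.

Let $k=\lceil(1-1/\nu-\delta)N\rceil$. For large $m$, we have $D-k\ge\delta N/2$. From $\Sigma(\Gamma)\le4^{N^2}\sigma_{k+1}(\Gamma)^{D-k}$, we obtain $\sigma_{k+1}(\Gamma)\ge\e^{-CN\omega(N)}$. Let $\xi$ and $r$ be the center and radius of $\Delta$. The span of the first $k+1$ right singular vectors of $\Gamma$ contains a unit vector $\vv$ such that $h=\Gamma\vv$ is divisible by $(\lambda-\xi)^k$. For this vector,
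\begin{equation}\label{hlow}
\|h\|\ge\e^{-CN\omega(N)}.
\end{equation}

\medskip

\noindent{\em Step 4: stability of the zeros.} Let $t_i$ be the distances from $\xi$ of the zeros of $h$; there are at most $N$ of them. Comparing linear factors, we see that, for $0<r'<r$,
\[ \min_{|\lambda-\xi|=r'}|h(\lambda)|\ge\max_{|\lambda|=1}|h(\lambda)|\,\prod_i\frac{|r'-t_i|}{1+|\xi|+t_i}. \]
The mean over $r'\in(0,r)$ of $\log\bigl(|r'-t|/(1+|\xi|+t)\bigr)$ is continuous in $t\ge0$ and tends to $0$ as $t\to\infty$. So it is bounded below, and for some $r'$ the above minimum is at least $\e^{-CN}\|h\|$. On the same circle, a polynomial of degree at most $N$ is bounded by $\e^{CN}$ times its norm. By \eqref{hlow} and Rouch\'e's theorem, there is a constant $C_1\ge1$ such that every polynomial of degree at most $N$ within distance $\epsilon=\e^{-C_1N\omega(N)}$ of $h$ is nonzero and has at least $k$ zeros in $\Delta$.

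\medskip

\noindent{\em Step 5: choice of $\alpha'$.} Put $s=20^{-N}\epsilon$. Choose $\vv'$ with $|v_n'-v_n|\le s$ and $|v_n'|\ge s$ for $m<n\le N$; then $\|\vv'\|\le2$. Set $\alpha'=\alpha_\tau+s\vv'$. By \eqref{taylor},
\[ \|s^{-1}\chi^{\alpha'}-h\|\le4^Ns(\sqrt N+4)\le\epsilon, \]
which gives (iii). We have $a_n'=(1-\tau)a_n$ for $n<m$, $a_m'=\tau c$, $|a_n'|\ge s^2$ for $m<n\le N$, and $a_n'=0$ for $n>N$. This gives (ii). Finally,
\[ \|\alpha'-\alpha\|_\omega\le|\tau|\,\frac{1+\e^{\omega(N)}}{100}+2s\sqrt N\,\e^{\omega(N)}\le\e^{-\omega(N)}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{sharp}}]
We construct $\alpha^{(j)}$ and $N_j$, starting from $\alpha^{(0)}=0$ and $N_0=0$, so that the coordinates $a_n$ of $\alpha^{(j)}$ vanish for $n>N_j$. We also construct tolerances $\epsilon_j>0$, starting from $\epsilon_0=1/400$.

At stage $j\ge1$, choose $m_j>\max(m_0,N_{j-1})$ so large that $N_j=\nu m_j+1$ satisfies
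\begin{equation}\label{choice}
\e^{-\omega(N_j)}\le2^{-j}\min(\epsilon_0,\ldots,\epsilon_{j-1}).
\end{equation}
In $\alpha^{(j-1)}$, replace the zero coordinates $a_n$ with $N_{j-1}<n<m_j$ by
\begin{equation}\label{fill}
a_n=2^{-n}\e^{-\omega(n)}/400.
\end{equation}
Apply Lemma~\ref{step} to the result, with $m=m_j$, taking $\star=J$ for odd $j$ and $\star=GS$ for even $j$. Call the output $\alpha^{(j)}$. The lemma is applicable because, over all stages, the changes \eqref{fill} have total $\omega$-norm at most $1/400$, and so do the changes made by the lemma. By Lemma~\ref{coordinates}(i) and Hurwitz's theorem, there is $\epsilon_j>0$ such that conclusion (iii) at size $N_j$ holds for every $\alpha$ with $\|\alpha\|_1<1/8$ whose coordinates of index at most $N_j$ are within $\epsilon_j$ of those of $\alpha^{(j)}$. This completes stage $j$.

The sequence $\alpha^{(j)}$ converges in the $\omega$-norm to some $\alpha$ with $\|\alpha\|_\omega\le1/200$. By Lemma~\ref{coordinates}(i), $f=f^\alpha$ belongs to $W_\omega$ and $\|f-z\|_\infty\le1/4$. After stage $j$, the coordinates of index at most $N_j$ are changed only by Lemma~\ref{step}, and by \eqref{choice} they move by at most $\epsilon_j$ in total. So conclusion (iii) holds for $f$ at every size $N_j$.

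Each $a_n$ first receives either the value \eqref{fill} or, if $m_j\le n\le N_j$, a value of modulus at least $\e^{-C_0N_j\omega(N_j)}$. In the second case $N_j\le(\nu+1)n$, so $N_j\omega(N_j)\le(\nu+1)^2n\omega(n)$. Afterwards, $|a_n|$ retains at least the fraction $\prod_j(1-2^{-j}/400)\ge1/2$ of this value. Lemma~\ref{coordinates}(ii) now gives $|\det T_n(f)|\ge\e^{-Cn\omega(n)}$ for all $n$. In particular, all the preconditioners are invertible, and the zeros in conclusion (iii) are eigenvalues of the preconditioned matrices.
\end{proof}

\begin{remark}
If $\|f-z\|_\infty\le1/4$, all singular values of $T_n(f)$ except the smallest lie in $[3/4,5/4]$. When $T_n(f)$ is invertible, it follows that $\log\|T_n(f)^{-1}\|=-\log|\det T_n(f)|+O(n)$. For these symbols, Theorems~\ref{positive-T} and~\ref{sharp} therefore also give the sharp threshold for the logarithm of the condition number.
\end{remark}

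\section{Examples}\label{sec:ex}

The following examples illustrate the role of the hypotheses.

\begin{example}[\textbf{a GLT sequence in closed form}]\label{e1}
Let $0<\beta_n<1$ with $\beta_n\to0$, and set
\[ B_n=T_n(z)+\beta_n^n\,\ee_1\ee_n^T,\qquad A_n=\begin{bmatrix}B_n&\beta_nI_n\\\beta_nI_n&B_n\end{bmatrix}. \]
The difference $A_n-T_{2n}(z)$ is the sum of a rank-one matrix and a matrix of norm at most $2\beta_n$. Hence $\{A_n\}_n\sim_{\rm GLT}\e^{{\rm i}\theta}$ by \textbf{GLT1}. The eigenvalues of $B_n$ are $\beta_n\e^{2\pi{\rm i}k/n}$, $k=1,\ldots,n$. With $P_n^J=B_n\oplus B_n$, those of $(P_n^J)^{-1}A_n$ are therefore $1\pm\e^{2\pi{\rm i}k/n}$, all at distance $1$ from $1$. Since $|\det P_n^J|=\beta_n^{2n}$ and $\beta_n$ may tend to zero arbitrarily slowly, the exponential bound in Theorem~\ref{positive-GLT} cannot be weakened.
\end{example}

\begin{example}[\textbf{Hermitian block Toeplitz matrices}]\label{e2}
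Let $f$ be an analytic symbol as in Theorem~\ref{generic}, and let
\[ F=\begin{bmatrix}0&f\\\overline f&0\end{bmatrix}. \]
This function is real-analytic in $\theta$, Hermitian and everywhere invertible. Let $A=T_n(f)$ and $P=P^J(A)$ with $\nu=2$, and split the $n$ block indices of $T_n(F)$ in the same way. One permutation transforms $T_n(F)$ and its block Jacobi preconditioner into
\[ \begin{bmatrix}O&A\\A^*&O\end{bmatrix}\qquad\mbox{and}\qquad\begin{bmatrix}O&P\\P^*&O\end{bmatrix}. \]
The preconditioned matrix is thus similar to $(AP^{-1})^*\oplus P^{-1}A$. By Theorem~\ref{classification}(b), its spectral measures converge to $\frac12(\delta_{1+{\rm i}}+\delta_{1-{\rm i}})$ along a subsequence. Here the matrices and the preconditioners are all Hermitian and invertible, and they have the same GLT symbol. So ``Hermitian positive definite'' cannot be weakened to ``Hermitian and invertible'' in \cite[Theorem~3.1 and Remark~4.1]{GS}.
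\end{example}

\begin{example}[\textbf{smoothness classes}]\label{e3}
Theorems~\ref{positive-T} and~\ref{sharp} give the following critical orders for $-\log|\det T_n(f)|$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class $W_\omega$ & $\omega(t)$ & Critical order\\
\midrule
Finite smoothness & $r\log(1+t)$, \ $r>0$ & $n\log n$\\
Gevrey & $t^r$, \ $0<r<1$ & $n^{1+r}$\\
Analytic & $rt$, \ $r>0$ & $n^2$\\
\bottomrule
\end{tabular}
\end{center}
For merely continuous symbols, $|\det T_n(f)|\ge\e^{-O(n)}$ suffices by Theorem~\ref{positive-GLT}, provided that the preconditioners are invertible. This is again optimal. Given $\ell_n\to\infty$, choose an admissible $\omega$ with $\omega(n)=o(\ell_n)$. Then Theorem~\ref{sharp} provides a continuous counterexample with $|\det T_n(f)|\ge\e^{-n\ell_n}$ for all large $n$.
\end{example}

\section{Conclusions and perspectives}\label{sec:conc}

We have studied when the singular value cluster obtained in \cite{GS} carries over to the eigenvalues of preconditioned Toeplitz matrices.
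\begin{enumerate}[nolistsep,leftmargin=18.5pt]
\item[(a)] For a generic zero-free symbol with nonzero winding number and the standard partition, it does not. For block Gauss--Seidel and two-block Jacobi, the subsequential limit distributions are restricted only by the block structure (Theorems~\ref{generic}--\ref{classification}).
\item[(b)] For $f\in W_\omega$ and invertible preconditioners, it does when $|\det T_n(f)|\ge\e^{-o(n\omega(n))}$, and this condition is sharp (Theorems~\ref{positive-T} and~\ref{sharp}).
\end{enumerate}
Three questions are left open.
\begin{itemize}[nolistsep,leftmargin=*]
\item For block Jacobi with $\nu\ge3$, we prescribe only a fraction $1-1/\nu$ of the eigenvalues. We do not know whether the remaining ones can be prescribed too.
\item Our constructions act on a sparse set of sizes $n\equiv1\pmod\nu$. It would be interesting to know whether, for a fixed zero-free symbol, a positive proportion of the eigenvalues can stay away from $1$ on a set of sizes of positive density.
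\item The Hermitian counterexample has a $2\times2$ symbol. We do not know whether there is one with a scalar real symbol that is nonzero a.e.
\end{itemize}

\end{document}
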